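# Local Error Estimates for Radial Basis Function Interpolation by Extrapolation on Segments

Claude

*Autonomous unpublished manuscript*

AMS classifications: 41A05, 41A25, 41A63, 65D05

Keywords: Scattered data, Kriging function, power function, fill distance, Lagrange extrapolation.

**Abstract**

Let $\psi$ be a conditionally strictly positive definite radial function on $\mathbb R^n$ whose generalized Fourier transform is positive and continuous off the origin and of size $\mathcal O(\|t\|^{-n-s_\infty})$ at infinity. Wu and Schaback bounded the Kriging function for derivatives of order $|\mu|<s_\infty/2$ by $Ch^{s_\infty/2-|\mu|}$ wherever the local fill distance $h$ of the centres is small. The same order follows for the interpolation error of functions dominated by $\psi$. The usual proofs, including those by norming sets, rest on a stable local reproduction of polynomials from the scattered centres. We prove the theorem without it. A fixed univariate Lagrange formula, placed on a segment through a single centre, shows that the maximum of the Kriging function over a small ball is at most half of itself plus $\mathcal O(h^{s_\infty/2})$. A fixed difference formula then gives the derivatives.

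## 1 Introduction

Let $x_1,\dots,x_M\in\mathbb R^n$ be distinct centres, let $\phi:[0,\infty)\to\mathbb R$ be continuous, and put $\psi(x):=\phi(\|x\|)$. Write $\mathbb P_q$ for the polynomials of total degree less than $q$, where $q\ge0$. The radial basis function interpolant to $f$ is the function

$$s_f=\sum_{j=1}^M\alpha_j\psi(\cdot-x_j)+p_0,\qquad p_0\in\mathbb P_q,\qquad \sum_{j=1}^M\alpha_jp(x_j)=0\ \text{ for all }p\in\mathbb P_q, \tag{1.1}$$

that agrees with $f$ at the centres. It exists and is unique [6] under two standing assumptions. First, $\psi$ is conditionally strictly positive definite of order $q$: for any distinct points, $\sum_{i,j}\alpha_i\alpha_j\psi(x_i-x_j)>0$ whenever $\alpha\ne0$ satisfies the last condition in (1.1). Second,

$$\text{no nonzero }p\in\mathbb P_q\text{ vanishes at all centres.} \tag{1.2}$$

As in Wu and Schaback [12], we also assume that $\psi$ is a tempered distribution whose Fourier transform $\mathcal F\psi$ agrees on $\mathbb R^n\setminus\{0\}$ with a continuous function $\hat\psi>0$ satisfying

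$$\hat\psi(t)\le c\|t\|^{-n-s_\infty}\ \text{ for large }\|t\|,\qquad \hat\psi(t)\le c\|t\|^{-n-s_0}\ \text{ for small }\|t\|, \tag{1.3}$$

with $s_\infty>0$ and $s_0<2q$. For fixed $\rho>0$, the local fill distance is

$$h_\rho(x):=\max_{y\in K_\rho(x)}\ \min_{1\le j\le M}\|y-x_j\|,\qquad K_\rho(x):=\{y:\|y-x\|\le\rho\}. \tag{1.4}$$

Our subject is the main result of [12], its Theorem 5.14 combined with its Theorem 4.5. There are constants $h_0,C>0$, independent of $x$, $f$ and the centres, such that

$$\kappa^{(\mu)}(x)\le C\,h_\rho(x)^{s_\infty/2-|\mu|},\qquad |D^\mu(f-s_f)(x)|\le c_f\,C\,h_\rho(x)^{s_\infty/2-|\mu|} \tag{1.5}$$

whenever $h_\rho(x)\le h_0$ and $2|\mu|<s_\infty$. Here $\kappa^{(\mu)}$ is the Kriging function, now usually called the power function (Definition 2.4). The function $f$ is dominated by $\psi$, with seminorm $c_f$. Definition 4.1 gives the details, including a normalization of $f$ that is implicit in [12].

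Estimates of this type go back to Duchon [2] and to Madych and Nelson [5]. The proof in [12] perturbs a multivariate Vandermonde matrix to find bounded weights, supported on centres near $x$, that reproduce polynomials. The simplest later version known to us obtains these weights from the norming sets of Jetter, Stöckler and Ward [3]; see Wendland [10], [11, Chapters 3 and 11] and Narcowich, Ward and Wendland [7]. There a Markov inequality shows that the centres control the maximum of a polynomial, and the Hahn–Banach theorem turns this into weights. The resulting error functionals are then estimated uniformly over all configurations. The Sobolev bounds for functions with scattered zeros in [8] use the same weights, and the recent monograph [4, Theorem 5.10] also follows the strategy of [12].

We work with $\kappa:=\kappa^{(0)}$ itself. It obeys a triangle inequality in which *arbitrary* points may serve as nodes, at the price of the values of $\kappa$ there. Let $y$ maximize $\kappa$ on a ball of radius proportional to $h=h_\rho(x)$. We extrapolate to $y$ along a segment, from one nearby centre and several more distant points of the ball. The centre costs nothing, since $\kappa$ vanishes there. The other points have total weight below $1/2$. Hence

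$$\kappa(y)\le\tfrac12\kappa(y)+Ch^{s_\infty/2},$$

which is the desired bound.

No polynomial is reproduced from the centres, so Vandermonde matrices, Markov inequalities, norming sets and duality all drop out. Only the dilates of two fixed functionals need estimating, and neither functional depends on the centres. The integral representation of the Kriging function [12, Theorems 3.6 and 3.10] is not needed either. Beyond the unique solvability of (1.1) and basic facts on Fourier transforms of tempered distributions, we quote only Bochner's theorem, and only for the second inequality in (1.5).

Several ingredients are borrowed. The seminorm on functionals, the minimum property of the interpolation error and the Cauchy–Schwarz argument in Sections 2 and 4 are standard [5], [11], [12]. Lemma 3.2 is a scaling estimate of the kind found in [12, Section 5] and in Davydov and Schaback [1, Theorems 6 and 7]. Passing from a maximum point to a nearby centre and absorbing half of the maximum is what [3] and [10] do for polynomials. Yomdin [13], [14] bounds smooth functions by restricting them to lines or curves through many zeros. What we have not seen elsewhere is the use of a fixed formula containing just one centre to perform the absorption on the Kriging function.

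## 2 Variational setting

Fix a multi-index $\mu$ with $2|\mu|<s_\infty$ and an integer $k\ge\max(q,s_\infty)$. We have $\psi\in C^{2|\mu|}(\mathbb R^n)$ by (3.1) below, which uses nothing from this section.

Let $L$ be the real span of the functionals $\delta_yf:=f(y)$ and $\delta_y^\mu f:=D^\mu f(y)$ for $y\in\mathbb R^n$. Let $L_m$ consist of those $\lambda\in L$ that vanish on $\mathbb P_m$. On $L$ we define the symmetric bilinear form

$$(\lambda,\nu)_\psi:=\lambda^y\nu^z\psi(y-z), \tag{2.1}$$

where the superscripts $y,z$ name the variables acted on. The form is invariant under translations. On combinations of point evaluations it is invariant under all isometries of $\mathbb R^n$.

A polynomial vanishing on the unit ball is zero, so the evaluations at points of that ball span the dual of $\mathbb P_{k+1}$. We may therefore fix, once and for all, a finite formula

$$D^\mu p(0)=\sum_\ell b_\ell\,p(\xi_\ell)\quad\text{for all }p\in\mathbb P_{k+1},\qquad\|\xi_\ell\|\le1. \tag{2.2}$$

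**Lemma 2.3** *The form (2.1) is positive semidefinite on $L_q$. Thus $\|\lambda\|_\psi:=(\lambda,\lambda)_\psi^{1/2}$ is a seminorm there.*

**Proof:** For combinations of point evaluations this is the assumption on $\psi$. In a general $\lambda\in L_q$, replace each $\delta_y^\mu$ by $r^{-|\mu|}\sum_\ell b_\ell\delta_{y+r\xi_\ell}$. By (2.2) the result is still in $L_q$, so it suffices to show that each term of (2.1) is recovered as $r\to0$. For the term at the points $y,z$, expand $\psi$ about $y-z$ to degree $2|\mu|\le k$. The replacement is exact on the Taylor polynomial, and the remainder contributes $\mathcal O(r^{-2|\mu|})\,o(r^{2|\mu|})=o(1)$. $\square$

**Definition 2.4** *The* **Kriging function** *is*

$$\kappa^{(\mu)}(x):=\min\Big\{\|\lambda\|_\psi\ :\ \lambda=\delta_x^\mu-\sum_{j=1}^MU_j\delta_{x_j}\in L_q,\ U\in\mathbb R^M\Big\},\qquad\kappa:=\kappa^{(0)}.$$

Expanding $\|\lambda\|_\psi^2$ gives the quadratic function minimized in [12, Definition 2.8]. Its constant term is $(-1)^{|\mu|}D^{2\mu}\psi(0)$. The sign is omitted there, but is required by formula (3.2) of that paper.

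Write $s_f=\sum_jf(x_j)u_j$ with the Lagrange basis $u_1,\dots,u_M$. For $\lambda\in L$ define the error functional

$$E\lambda:=\lambda-\sum_{j=1}^M\lambda(u_j)\delta_{x_j},\qquad\text{so that}\quad(E\lambda)f=\lambda(f-s_f).$$

**Theorem 2.5** *The minimum in Definition 2.4 is attained at $E\delta_x^\mu$. The function $\kappa$ is continuous and vanishes at the centres. For arbitrary points $y_j\in\mathbb R^n$ and real numbers $c_j$, finite in number,*

$$\kappa^{(\mu)}(x)\le\sum_j|c_j|\,\kappa(y_j)+\|\lambda\|_\psi\qquad\text{if}\quad\lambda:=\delta_x^\mu-\sum_jc_j\delta_{y_j}\in L_q. \tag{2.6}$$

**Proof:** The map $E$ is linear and $E\delta_{x_j}=0$. Every function of the form (1.1) is its own interpolant, so $E\lambda$ annihilates it. In particular $E\lambda\in L_q$.

If $\lambda\in L_q$, then $\nu:=\lambda-E\lambda$ lies in $L_q$ and is a combination of the $\delta_{x_j}$. Thus $\nu^z\psi(\cdot-z)$ has the form (1.1), and $(E\lambda,\nu)_\psi=0$. By Pythagoras,

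$$\|E\lambda\|_\psi\le\|\lambda\|_\psi\qquad\text{for all }\lambda\in L_q. \tag{2.7}$$

Each competitor $\lambda$ in Definition 2.4 satisfies $E\lambda=E\delta_x^\mu$, and $E\delta_x^\mu$ is itself a competitor. So (2.7) gives the first assertion. The second follows from $\kappa(y)=\|E\delta_y\|_\psi$ and the continuity of $\psi$ and the $u_j$. For (2.6), apply the triangle inequality and (2.7) to $E\delta_x^\mu=\sum_jc_jE\delta_{y_j}+E\lambda$. $\square$

## 3 Fourier transforms and scaling

Choose an even $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$, equal to $1$ on a ball about the origin outside which the first bound in (1.3) holds. Then

$$\psi=\psi_0+\psi_1,\qquad\psi_0:=\mathcal F^{-1}(\chi\mathcal F\psi),\qquad\psi_1(y):=\frac1{(2\pi)^n}\int_{\mathbb R^n}e^{i\langle y,t\rangle}(1-\chi(t))\hat\psi(t)\,dt. \tag{3.1}$$

Here $\psi_0\in C^\infty$, because its transform has compact support. Also $\psi_1\in C^{2|\mu|}$, because $2|\mu|<s_\infty$ permits differentiation under the integral.

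For $\lambda\in L$ and $r>0$ put $g_\lambda(t):=\lambda^ye^{i\langle y,t\rangle}$ and $\lambda_rf:=\lambda^yf(ry)$.

**Lemma 3.2** *For each $\lambda\in L_{k+1}$ and each $R>0$ there is a constant $C_\lambda$ such that*

$$\|\lambda_r\|_\psi\le C_\lambda\,r^{s_\infty/2}\qquad\text{for }0<r\le R.$$

**Proof:** Insert (3.1) into $\|\lambda_r\|_\psi^2=\lambda^y\lambda^z\psi(r(y-z))$.

The contribution of $\psi_0$ is a smooth function of $r\in\mathbb R$. Its $j$-th derivative at $r=0$ is $\lambda^y\lambda^z$ applied to a polynomial of degree at most $j$ in $y-z$, and so vanishes for $j\le k$. On $(0,R]$ this contribution is therefore $\mathcal O(r^{k+1})$, hence $\mathcal O(r^{s_\infty})$.

The contribution of $\psi_1$ is $(2\pi)^{-n}$ times

$$\int|g_\lambda(rt)|^2(1-\chi(t))\hat\psi(t)\,dt\ \le\ c\int\frac{|g_\lambda(rt)|^2}{\|t\|^{n+s_\infty}}\,dt\ =\ c\,r^{s_\infty}\int\frac{|g_\lambda(t)|^2}{\|t\|^{n+s_\infty}}\,dt.$$

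The last integral converges at infinity since $g_\lambda(t)=\mathcal O(\|t\|^{|\mu|})$ there. It converges at zero since $D^\beta g_\lambda(0)=\lambda^y(iy)^\beta=0$ for $|\beta|\le k$. $\square$

## 4 Error bounds

This section relates the interpolation error to the Kriging function. It is not used in bounding the Kriging function itself.

**Definition 4.1** *A continuous tempered function $f:\mathbb R^n\to\mathbb R$ is* **dominated** *by $\psi$ if $\mathcal Ff$ agrees off the origin with a continuous function $\hat f$ such that*

$$c_f^2:=\frac1{(2\pi)^n}\int|\hat f(t)|^2\,\hat\psi(t)^{-1}dt<\infty \tag{4.2}$$

*and*

$$\langle\mathcal Ff,\gamma\rangle=\int\hat f(t)\gamma(t)\,dt\quad\text{for all Schwartz functions with }\gamma(t)=\mathcal O(\|t\|^q)\text{ at }0. \tag{4.3}$$

**Remarks.** The integral in (4.3) converges by the Cauchy–Schwarz inequality and $s_0<2q$. This is our only use of $s_0$.

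Condition (4.3) is not written out in [12, Definition 4.4], but it is what justifies the error representation (4.1) used there. Some such condition is necessary. Without it, $f=1$ would have $c_f=0$, although Gaussian interpolation with $q=0$ does not reproduce constants.

The condition only fixes the polynomial part of $f$. Indeed, subtracting from $\gamma$ its Taylor polynomial in $\mathbb P_q$ times $\chi$ extends the integral in (4.3) to a tempered distribution. This distribution differs from $\mathcal Ff$ only at the origin. So any $f$ with (4.2) satisfies (4.3) after a polynomial is subtracted.

**Theorem 4.4** *Under the assumptions of Section 1, let $f$ be dominated by $\psi$ and let $2|\mu|<s_\infty$. Then $f\in C^{|\mu|}(\mathbb R^n)$ and*

$$|D^\mu(f-s_f)(x)|\le c_f\,\kappa^{(\mu)}(x)\qquad\text{for all }x\in\mathbb R^n.$$

**Proof:** By (4.2) and the Cauchy–Schwarz inequality, $\|t\|^{|\mu|}(1-\chi)\hat f$ is integrable. Splitting $f$ as in (3.1) gives $f\in C^{|\mu|}$.

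Let $\lambda:=E\delta_x^\mu\in L_q$ and $F(v):=\lambda^y\lambda^z\psi(v+y-z)$. Every matrix $(F(v_i-v_j))$ is a Gram matrix of translates of $\lambda$, hence positive semidefinite by Lemma 2.3. Bochner's theorem states that a continuous function with this property has the form $F(v)=\int e^{i\langle v,t\rangle}dm(t)$ with a finite measure $m\ge0$. Since $\mathcal FF=|g_\lambda|^2\mathcal F\psi$, this measure has density $(2\pi)^{-n}|g_\lambda|^2\hat\psi$ off the origin. Consequently

$$\frac1{(2\pi)^n}\int|g_\lambda|^2\hat\psi\,dt\le m(\mathbb R^n)=F(0)=\|\lambda\|_\psi^2. \tag{4.5}$$

The continuous function $v\mapsto\lambda^yf(v+y)$ has transform $g_\lambda\mathcal Ff$. As $\lambda\in L_q$, we have $g_\lambda(t)=\mathcal O(\|t\|^q)$ at zero, so by (4.3) this transform is the function $g_\lambda\hat f$. It is integrable by (4.2) and (4.5). Fourier inversion at $v=0$ and the Cauchy–Schwarz inequality give

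$$|\lambda f|=\frac1{(2\pi)^n}\Big|\int g_\lambda\hat f\,dt\Big|\le c_f\|\lambda\|_\psi=c_f\,\kappa^{(\mu)}(x).\qquad\square$$

## 5 Extrapolation on segments for local error bounds

If one node of a Lagrange formula is very close to the evaluation point, the other nodes receive little weight.

**Lemma 5.1** *For an integer $k\ge1$ let $\varepsilon:=1/(k2^{k+1})$. There are real numbers $a_0,\dots,a_k$ such that all univariate polynomials of degree at most $k$ satisfy*

$$p(0)=a_0\,p(\varepsilon)+\sum_{j=1}^ka_j\,p(j/k),\qquad\text{and}\qquad\sum_{j=1}^k|a_j|<\frac12.$$

**Proof:** Lagrange's formula for the nodes $\varepsilon,1/k,2/k,\dots,1$ gives, for $1\le j\le k$,

$$|a_j|=\frac{\varepsilon}{j/k-\varepsilon}\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i}{|i-j|}=\frac{\varepsilon}{j/k-\varepsilon}\binom kj\le\frac1{2^{k+1}-1}\binom kj.$$

These binomial coefficients add up to $2^k-1$. $\square$

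With a unit vector $e\in\mathbb R^n$, Lemma 5.1 and (2.2) provide two functionals in $L_{k+1}\subseteq L_q$:

$$\Lambda:=\delta_0-a_0\delta_{\varepsilon e}-\sum_{j=1}^ka_j\delta_{(j/k)e},\qquad\Gamma:=\delta_0^\mu-\sum_\ell b_\ell\delta_{\xi_\ell}.$$

Let $C_\Lambda$ and $C_\Gamma$ be their constants from Lemma 3.2 for $R=2\rho$. These do not depend on the centres.

**Theorem 5.2** *Let $\psi$ satisfy the assumptions of Section 1, let $\rho>0$, and let $k\ge\max(q,s_\infty)$ be an integer. Put $h_0:=\rho/(k2^{k+1})$. There is a constant $C$ such that, for all centres satisfying (1.2), all $x\in\mathbb R^n$ with $h_\rho(x)\le h_0$, and all $\mu$ with $2|\mu|<s_\infty$,*

$$\kappa^{(\mu)}(x)\le C\,h_\rho(x)^{s_\infty/2-|\mu|}.$$

*Under the same conditions, every $f$ dominated by $\psi$ satisfies*

$$|D^\mu(f-s_f)(x)|\le c_f\,C\,h_\rho(x)^{s_\infty/2-|\mu|}.$$

**Proof:** Put $r:=h_\rho(x)/\varepsilon$, so that $0<r\le\rho$. Let $y$ be a maximum point of $\kappa$ on $B:=K_r(x)$.

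The set $(1-\varepsilon)y+\varepsilon B$ is a closed ball of radius $\varepsilon r=h_\rho(x)$ whose midpoint lies in $B\subseteq K_\rho(x)$. By (1.4) it contains a centre. In other words,

$$y+\varepsilon(w-y)\ \text{ is a centre for some }w\in B.$$

If $w=y$, then $\kappa(y)=0$. Otherwise put $d:=\|w-y\|\le2r$, and move $\Lambda_d$ by an isometry taking $0$ to $y$ and $de$ to $w$. Its seminorm does not change. The node with weight $a_0$ lands on a centre, where $\kappa$ vanishes, and all nodes lie on the segment $[y,w]\subseteq B$. So (2.6) for $\mu=0$ gives

$$\kappa(y)\le\sum_{j=1}^k|a_j|\,\kappa\Big(y+\frac jk(w-y)\Big)+\|\Lambda_d\|_\psi\le\frac12\kappa(y)+C_\Lambda(2r)^{s_\infty/2}. \tag{5.3}$$

In both cases

$$\max_B\kappa\le2C_\Lambda(2r)^{s_\infty/2}. \tag{5.4}$$

For derivatives, translate $r^{-|\mu|}\Gamma_r$ to $x$. This gives the functional $\delta_x^\mu-r^{-|\mu|}\sum_\ell b_\ell\delta_{x+r\xi_\ell}\in L_q$, whose nodes lie in $B$. By (2.6) and (5.4),

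$$\kappa^{(\mu)}(x)\le\Big(2^{1+s_\infty/2}C_\Lambda\sum_\ell|b_\ell|+C_\Gamma\Big)\,r^{s_\infty/2-|\mu|}.$$

Since $r=h_\rho(x)/\varepsilon$ and only finitely many $\mu$ occur, the first assertion follows. Theorem 4.4 gives the second. $\square$

## 6 Special basis functions

We take the following facts from [11, Chapters 6 and 8]. The Gaussians $e^{-\alpha r^2}$, $\alpha>0$, are strictly positive definite. With a suitable sign, the following functions are conditionally strictly positive definite of every order $q\ge0$ with $q>\beta/2$:

- the multiquadrics $(\alpha^2+r^2)^{\beta/2}$ with $\alpha>0$, $\beta>-n$, $\beta\notin2\mathbb Z$;
- the powers $r^\beta$ with $\beta>0$, $\beta\notin2\mathbb N$, and the functions $r^\beta\log r$ with $\beta=2,4,\dots$

For Gaussians and multiquadrics, $\hat\psi$ is positive and decays at least exponentially. Thus (1.3) holds for every $s_\infty$, with $s_0=-n$ and $s_0=\beta$, respectively. For the last group, $\hat\psi$ is a positive multiple of $\|t\|^{-n-\beta}$, so $s_0=s_\infty=\beta$. Theorem 5.2 therefore returns the orders found in [12].

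**Theorem 6.1** *Choose signs and orders $q$ as above, and let the centres satisfy (1.2). For dominated $f$, the bounds (1.5) hold with every $s_\infty>0$ for Gaussians and multiquadrics, where $C$ and $h_0$ depend on $s_\infty$. They hold with $s_\infty=\beta$ for $r^\beta$ and $r^\beta\log r$.* $\square$

Since $\Lambda$ is explicit, $\|\Lambda_d\|_\psi^2$ is a finite sum of values of $\phi$. For thin plate splines it can be evaluated by hand, much as in Powell's planar estimates [9], and no Fourier transform is needed.

**Theorem 6.2** *Let $\phi(r)=r^2\log r$ and $q=2$, and let the centres satisfy (1.2). In every dimension, $\kappa(x)\le\sqrt{54}\,h_\rho(x)$ whenever $h_\rho(x)\le\rho/4$.*

**Proof:** Lemma 5.1 with $k=1$ gives $\varepsilon=1/4$ and $\Lambda=\delta_0-\frac43\delta_{e/4}+\frac13\delta_e\in L_2$. The terms in $\log d$ cancel in

$$\|\Lambda_d\|_\psi^2=2\Big(-\frac43\phi(d/4)+\frac13\phi(d)-\frac49\phi(3d/4)\Big)=\frac{d^2}6\log\frac{256}{27}\le\frac38d^2.$$

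The first inequality in (5.3) requires only $\Lambda\in L_q$. With $d\le8h_\rho(x)$ it gives $\kappa(y)\le\frac13\kappa(y)+\sqrt{24}\,h_\rho(x)$, and $\kappa(x)\le\kappa(y)$. $\square$

**Remarks.**

- The proof of Theorem 5.2 treats all real $s_\infty>0$ alike, with no logarithmic loss when $s_\infty/2$ is an integer. The threshold $h_0$ is explicit and, for given $k$, independent of $n$.
- For $\mu=0$ the argument reaches the boundary of a compact convex set $\Omega$ containing a ball of radius $\rho$. Suppose each point of $\Omega$ is within $h\le h_0$ of a centre, and put $r=h/\varepsilon$. For $x\in\Omega$, the convex set $B=x+(r/\rho)(\Omega-x)\subseteq\Omega$ contains $x$ and a ball of radius $r$. The proof of (5.4), with $2r$ replaced by $\operatorname{diam}B$ and with $R=\operatorname{diam}\Omega$, gives $\kappa(x)\le Ch^{s_\infty/2}$ uniformly on $\Omega$.
- The method does not supply local reproducing weights. Where these are wanted for their own sake, as in moving least squares [10], norming sets remain the natural tool.
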